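# Determining the Type of Phase Transitions Undergone by Percolation Models with Edge Birth and Edge Death

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birth-and-death versions of the Erdős–Rényi and product-rule processes are used to classify how a giant component forms in brain networks during a seizure. The Riordan–Warnke continuity theorem does not apply to these models, because it requires edges to be permanent. We determine when a discontinuous transition is possible in the whole class of processes that, at each step, add one of $\ell$ random non-edges or delete one of $\ell$ random edges under an arbitrary rule. If births occur at a positive rate, then the giant component is unique and cannot jump up or down, however the deaths are used. If births occur at a vanishing rate, continuity can fail. Two choices per deletion suffice to keep a giant component of an Erdős–Rényi graph alive down to any prescribed positive edge density, and then to destroy it in $o(n)$ steps.

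*Keywords:* Achlioptas process, explosive percolation, product rule, minimum spanning tree

## 1 Introduction

During an epileptic seizure, functional brain networks merge into large connected structures and break apart again (Kramer et al., 2010). This behavior resembles *percolation*, the appearance of a giant connected component (GCC) in an evolving random graph. Two standard models are the Erdős–Rényi (ER) process and the product-rule (PR) process. Simulations of the latter suggested that its GCC appears in a jump (Achlioptas et al., 2009).

Brain networks lose edges as well as gain them. Viles et al. (2016) therefore added edge death to both models, with a product rule also governing which edge dies. Zhu et al. (2021) placed these processes in the hidden layer of a random graph hidden Markov model. They tested one against the other in order to infer the type of phase transition in a seizure.

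Without death, the type of transition is understood. Riordan and Warnke (2011, 2012) proved that every Achlioptas process has a continuous transition and a unique GCC. Jumps can be produced by leaving this class, for example by sampling vertices non-uniformly (Panagiotou et al., 2011). With death, the Riordan–Warnke argument breaks at its first step, which says that large components quickly merge. A path-like component on $k$ vertices falls apart in about $n/k$ steps, just as fast as it could merge. Death also allows the GCC to split or to jump downward.

This leads to a question that, to our knowledge, has not been studied: *can the power to choose which edges die make the phase transition discontinuous?*

We show that the answer is decided by the birth rate. When births occur at a positive rate, no rule produces a jump. This extends the Riordan–Warnke theorem for Achlioptas rules to non-monotone processes, and covers the models of Zhu et al. (2021). When births are absent or rare, a rule with only two choices produces a jump. Thus the time-reversed form of the Riordan–Warnke theorem is false.

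Section 2 defines the models. Sections 3 and 4 state the two theorems and describe the ideas behind them. Section 5 applies them to the ER and PR processes, and Section 6 discusses limitations. The proofs of the theorems are in the Supplement.

## 2 Model Definition

All graphs have vertex set $\{1,\dots,n\}$, and "whp" means with probability tending to one as $n\to\infty$. We write $L_1(G)$ and $L_2(G)$ for the sizes of the two largest components, and $N_{\ge k}(G)$ for the number of vertices in components of size at least $k$. We repeatedly use the fact that
$$0\le N_{\ge k}(G+e)-N_{\ge k}(G)\le 2k. \tag{1}$$

### 2.1 Birth-and-death Percolation Models

In the models of Zhu et al. (2021), one edge changes at each point of a Poisson process. A binary Markov chain $W$ decides whether the change is a birth ($W=1$) or a death ($W=0$). It moves from 0 to 1 with probability $p$ and from 1 to 0 with probability $q$. A birth is forced when the graph is empty, and a death when it is complete.

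The **ER process** adds a uniform non-edge or deletes a uniform edge. The **PR process** draws two candidates. It scores each by the product of the sizes of the components containing its endpoints, with the candidates absent. A birth adds the candidate with the lower score, and a death removes the one with the higher score.

### 2.2 General Rules

We index the graphs $G_0,G_1,\dots$ by the number of changes made. A *schedule* is a sequence $w_1,\dots,w_I\in\{0,1\}$ of births and deaths. Together with $G_0$, it determines the number $m_i$ of edges of $G_i$. In Section 2.1, $W$ and the edge count form a Markov chain on their own, so the schedule can be sampled first.

An **$\ell$-choice process** evolves as follows.

(i) At a birth, $\ell$ candidates are drawn independently and uniformly from the non-edges, and one of them is added.

(ii) At a death, $\ell$ candidates are drawn independently and uniformly from the edges, and one of them is deleted.

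The *rule* making the selection may use the entire past, the schedule and additional randomness. The ER process has $\ell=1$ and the PR process has $\ell=2$. Drawing candidates without replacement changes our one-step estimates only by factors $1+O(1/n)$, and the results are unaffected.

## 3 Continuity in the Presence of Edge Birth

Fix $\ell\ge1$, $A\ge1$ and $b\in(0,1]$. Call a schedule *regular* if $I\le n^2$, if $m_i\le An$ for all $i$, and if every block of $\Delta\ge\sqrt n$ consecutive steps contains at least $b\Delta$ births. Deaths may be frequent, rare or absent.

**Theorem 3.1.** *For every $\varepsilon>0$ there is a constant $K=K(\varepsilon,\ell,A,b)$ with the following property. For every initial graph, regular schedule and $\ell$-choice rule, with probability $1-e^{-\Omega(n)}$,*
$$N_{\ge K}(G_i)\le L_1(G_i)+\varepsilon n\qquad\text{for all }\varepsilon n\le i\le I. \tag{2}$$
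*The constant in $\Omega(n)$ depends only on $\varepsilon,\ell,A,b$.*

Combining (2) with (1) and $L_1\le N_{\ge K}+K$ gives, for $n\ge K/\varepsilon$ and all $i,j\in[\varepsilon n,I]$,
$$|L_1(G_i)-L_1(G_j)|\le 2\varepsilon n+2K|i-j|,\qquad L_2(G_i)\le\varepsilon n. \tag{3}$$
So the GCC is unique and has no jumps in either direction. The restriction $i\ge\varepsilon n$ is needed because $G_0$ is arbitrary and could be a long path.

For schedules without death, (2) is Theorem 2 of Riordan and Warnke (2012), specialized to Achlioptas rules. We use their sprinkling argument and their overall plan. If (2) fails, one finds a fixed positive fraction of the vertices in components of size about $k$, for too many different scales $k$.

The new difficulty is that large components may be too fragile to merge. We turn this fragility against the rule. A fragile graph contains many connected sets of size about $k$ that are attached to the rest by a bounded number of edges. Those edges make up a positive fraction of all edges. With positive probability, therefore, all $\ell$ candidates at a death are of this kind, and the rule must cut one. Repeating this detaches the sets, and produces the components of size about $k$ that we need.

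## 4 Discontinuity in the Absence of Edge Birth

Under uniform deletion, the GCC of $G(n,\lambda/n)$ shrinks continuously and vanishes when about $n/2$ edges remain. Two choices change both features.

**Theorem 4.1.** *Fix $\lambda>1$ and $0<\rho<1/2$. There is $\delta>0$ with the following property. Let $G_0=G(n,\lambda/n)$, and consider schedules of length $\lfloor(\lambda-\rho)n/2\rfloor$ containing at most $r_n=o(n)$ births. There is a two-choice rule under which whp there are steps $i_1<i_2$, both equal to $(\lambda/2-\rho)n+o(n)$, with*
$$L_1(G_{i_1})\ge\delta n\qquad\text{and}\qquad L_1(G_{i_2})=o(n).$$

At these steps the graph has $(\rho+o(1))n$ edges. The jump can thus be placed at any positive density below the classical threshold.

The rule first removes edges on cycles, which disconnects nothing. When both candidates are bridges, it deletes the one that has been a bridge for longer. The aim is to turn the GCC into nearly a tree while retaining linear size. Random deletion then shatters it.

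Here is why two choices suffice. When the cycles are those of $G(n,(1+\sigma)/n)$, only $O(\sigma^2n)$ edges lie on them. An edge that becomes a bridge at that stage can be lost only if it is offered together with one of those edges. We show that a typical vertex depends on $O(\sigma^{-3/2})$ such bridges. The resulting risk, $O(\sigma^{1/2})$, is summable along a geometric sequence of values of $\sigma$.

Cirigliano et al. (2026) study a removal process that protects a prescribed spanning tree, deletes all other edges, and then attacks the tree. There the tree can be protected completely. Here it is not known in advance, and a positive fraction of its edges cannot be saved. Our analysis uses the reverse-delete algorithm of Kruskal (1956), together with the level-by-level description of minimum spanning trees due to Addario-Berry et al. (2009). The last step, that random deletion shatters a forest, is similar to an argument of Bohman et al. (2011).

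## 5 Application to the ER and PR Processes

**Corollary 5.1.** *Let the schedule come from the chain $W$, with $p$ and $q$ allowed to depend on $n$.*

*(a) Suppose $p$ is bounded away from zero, and $G_0$ is empty or $G(n,\lambda/n)$ with $\lambda>0$ fixed. For every $q$, every $\ell$-choice rule, every fixed $T$ and every $h_n=o(n)$,*
$$\max_{i,j\le Tn,\ |i-j|\le h_n}\frac{|L_1(G_i)-L_1(G_j)|}{n}\to0,\qquad \max_{i\le Tn}\frac{L_2(G_i)}n\to0$$
*in probability. In particular, this holds for the ER and PR processes.*

*(b) Suppose $p\to0$, $q$ is bounded away from zero, and $G_0=G(n,\lambda/n)$ with $\lambda>1$ fixed. Then some two-choice rule has the jump described in Theorem 4.1.*

*Proof.* (a) Given the past, any two consecutive steps include a birth with probability at least $p$. By a Chernoff bound, the schedule is whp regular with $b=(\inf_n p)/4$ and a suitable $A$. We can then apply (3) with arbitrarily small $\varepsilon$, provided we cover the first $\varepsilon n$ steps. If $G_0$ is empty, then $L_1(G_i)\le i+1$ handles them. If $G_0=G(n,\lambda/n)$, prefix the schedule with the binomial number of uniform births that generates $G_0$.

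(b) In the relevant steps there are $O(1+pn)=o(n)$ runs of births in expectation, each of mean length at most $1/q$. Hence whp there are $o(n)$ births, and Theorem 4.1 applies. ∎

Every estimate of $p$ that Zhu et al. (2021) report for their seizure data is at least $0.4$, so their fitted models fall under part (a). Their test therefore compares two mechanisms whose transitions are both continuous in the large-network limit. Likewise, the maximal size of the second component, used as a test statistic by Viles et al. (2016), is $o(n)$ in the latent network under both hypotheses.

## 6 Discussion

Births and deaths play unequal roles. Random births keep reinforcing any large structure, and a rule with boundedly many choices cannot prevent this. Without them, a rule can maintain a GCC that depends on very few edges. In this class of models, a true jump is possible when a network only loses edges, and impossible while it keeps gaining them at a positive rate.

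The results are asymptotic. The constant $K$ is very large and $\delta$ is small, so neither theorem gives useful bounds for networks with a hundred nodes. We do not prove that the rescaled GCC size converges. The rule in Theorem 4.1 is not the product rule, and we make no claim about the product rule when $p=0$.

Finally, when $p=q$ the edge density changes only over order $n^2$ steps. Theorem 3.1 excludes jumps within $o(n)$ steps, but it leaves open whether the PR process shows hysteresis on this slower scale.

## Supplementary Materials

### S1 Sets with Small Boundary

Fix integers $B\ge2$ and $k\ge2$, and put $H=4^B$. Let $\mathcal P_d(G)$ be the family of vertex sets $S$ such that $k\le|S|<Bk$, the induced graph $G[S]$ is connected, and exactly $d$ edges leave $S$. Define
$$Y_d(G)=\frac kn\,\frac{|\mathcal P_d(G)|}{k^{d}}.$$
The members of $\mathcal P_0(G)$ are components. Hence at least $nY_0(G)$ vertices lie in components with size in $[k,Bk)$.

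**Lemma S1.** *Each vertex belongs to at most $Hk^d$ members of $\mathcal P_d(G)$. Consequently $Y_d(G)\le H$.*

*Proof.* Delete each edge independently with probability $1/k$. A member $S$ containing $v$ becomes the component of $v$ if its $d$ boundary edges are deleted and a fixed spanning tree of $G[S]$ is kept. This has probability at least $k^{-d}(1-1/k)^{Bk}\ge k^{-d}/H$. The events "$S$ is the component of $v$" are disjoint, which proves the first claim. Summing over $v$ and using $|S|\ge k$ gives the second. ∎

**Lemma S2.** *Fix $\ell,A,B$, an integer $D\ge1$, and $c,\varphi_0,x\in(0,1]$. There is $\eta>0$, not depending on $k$, such that the following holds for every fixed $k>D$. Consider a window of $\Delta=\lfloor cn/k\rfloor$ steps, from step $s$ to step $t=s+\Delta$, during which $n/A\le m_i\le An$. Suppose that either*

*(i) $Y_0(G_s)\ge x$, or*

*(ii) the window contains at least $\varphi_0\Delta$ deaths and $Y_d(G_s)\ge x$ for some $1\le d\le D$.*

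*Then, given the history up to step $s$, we have $Y_0(G_t)\ge\eta$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* We first bound the one-step change of $Y_d$ for $d\le D$, starting from a graph $G$ in the window.

*Losses.* Let $S\in\mathcal P_d(G)$. A birth can remove $S$ from $\mathcal P_d$ only if a candidate touches $S$. For large $n$ this has probability at most $3\ell Bk/n$. A death can do so only if a candidate is a boundary edge of $S$ or belongs to a fixed spanning tree of $G[S]$. There are at most $2Bk$ such edges, so this has probability at most $2\ell ABk/n$. Both bounds are at most $\Lambda k/n$, where $\Lambda=3\ell AB$.

*Gains.* For an edge $e$, let $k^dg(e)$ be the number of members of $\mathcal P_{d+1}(G)$ with $e$ on their boundary. Deleting $e$ moves all these sets into $\mathcal P_d$, which adds $(k/n)g(e)$ to $Y_d$. Each of them contains an endpoint of $e$. Lemma S1 applied to $G-e$ therefore gives $g(e)\le2H$.

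Writing $y=Y_{d+1}(G)$, we have $\sum_e g(e)=(d+1)ny$. So the average of $g$ over the edges is at least $y/A$. It follows that $g\ge y/(2A)$ on at least a fraction $y/(4AH)$ of the edges. If all $\ell$ candidates are such edges, the rule must delete one. The expected value of $g$ at the deleted edge is thus at least
$$\psi(y)=\frac y{2A}\Big(\frac y{4AH}\Big)^{\ell}.$$

With $\mathcal F_r$ denoting the history up to step $r$, these estimates give
$$E[Y_d(G_r)\mid\mathcal F_{r-1}]\ge\Big(1-\frac{\Lambda k}n\Big)Y_d(G_{r-1})+\frac kn\,\mathbf 1\{w_r=0\}\,\psi\big(Y_{d+1}(G_{r-1})\big). \tag{S1}$$

*Fluctuations.* A set that enters or leaves $\mathcal P_d$ contains an endpoint of the changed edge. By Lemma S1, a step changes $Y_d$ by at most $2Hk/n$. Iterate (S1), using $(1-\Lambda k/n)^{n/k}\ge e^{-2\Lambda}$ for large $n$, and apply Azuma's inequality to the weighted martingale increments. For any fixed $\eta>0$, with probability $1-e^{-\Omega(n)}$,
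$$Y_d(G_j)\ge e^{-2\Lambda}\Big[Y_d(G_s)+\frac kn\sum_{s<r\le j,\ w_r=0}\psi\big(Y_{d+1}(G_{r-1})\big)\Big]-\eta \tag{S2}$$
simultaneously for all $d\le D$ and $s\le j\le t$.

Now define
$$x_0=\tfrac12e^{-2\Lambda}x,\qquad x_{a+1}=\tfrac12e^{-2\Lambda}\,\frac{c\varphi_0}{2D}\,\psi(x_a),\qquad \eta=\min_{0\le a\le D}x_a.$$
None of these depends on $k$. In case (i), (S2) gives $Y_0(G_t)\ge x_0$.

In case (ii), split the window into $D$ consecutive blocks, each containing at least $c\varphi_0n/(2Dk)$ deaths. By (S2), $Y_d\ge x_0$ throughout the window. Since $\psi$ is increasing, induction using (S2) shows that $Y_{d-a}\ge x_a$ from the end of block $a$ onward, for $1\le a\le d$. Taking $a=d$ finishes the proof. ∎

### S2 Proof of Theorem 3.1

We may assume $\varepsilon\le1/2$ and, after enlarging $A$, that $A\ge4/\varepsilon$. Choose constants in the following order:
$$c=\frac{\varepsilon}{40\ell A^2},\quad \pi=\Big(\frac{\varepsilon^2}{32}\Big)^{\ell},\quad B=\Big\lceil\frac4{bc\pi}\Big\rceil,\quad H=4^B,\quad x=\frac\varepsilon{8B},\quad \varphi_0=\frac xH.$$
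Choose $D$ with $H2^{-D}\le x$, and take $\eta$ from Lemma S2. Let $k_0$ be an integer exceeding both $D$ and $32/\varepsilon^2$.

Fix a step $t\in[\varepsilon n,I]$. If $m_t<\varepsilon n/2$, then $N_{\ge2}(G_t)<\varepsilon n$ and there is nothing to prove. Otherwise $m_i\ge\varepsilon n/4\ge n/A$ during the preceding $\varepsilon n/4$ steps. We will show that, for each fixed $k\ge k_0$,
$$P\big(N_{\ge k}(G_t)>L_1(G_t)+\varepsilon n\ \text{ and }\ Y_0(G_t)<\eta\big)\le e^{-\Omega(n)}, \tag{S3}$$
where $Y_0$ is taken at scale $k$. In Steps 1–4, each probabilistic assertion fails with probability $e^{-\Omega(n)}$.

Let $\Delta=\lfloor cn/k\rfloor$ and $s=t-\Delta$, and condition on $\mathcal F_s$. Define $\varphi$ as the larger of $\varphi_0$ and the fraction of deaths among steps $s+1,\dots,t$.

**Step 1: marking the pairs that may die.** Give each pair of vertices an independent rate-one Poisson process on an auxiliary time axis. Whenever a death candidate is needed, advance the auxiliary time until the process of some current edge rings, and offer that edge. Draw birth candidates using separate randomness. This construction gives the correct law.

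At most $\ell\varphi\Delta$ death candidates are needed. The waiting times are independent exponentials with rates at least $n/A$. The auxiliary time used is therefore at most
$$\tau=2\ell A\varphi\Delta/n\le\varphi/(2k).$$
Call a pair *marked* if it rings by time $\tau$. Marks are independent, each has probability at most $\tau$, and only marked pairs are deleted in the window. By Chernoff bounds, at most $\tau n^2$ pairs and at most $2\tau An$ edges of $G_s$ are marked.

Let $F$ consist of the unmarked edges of $G_s$. The graph $G_t$ has at most $\Delta+2\tau An\le5\ell A^2cn/k$ edges outside $F$. By (1),
$$N_{\ge k}(G_t)\le N_{\ge k}(F)+\varepsilon n/4. \tag{S4}$$

**Step 2: sprinkling.** We claim that
$$N_{\ge Bk}(F)\le L_1(G_t)+\varepsilon n/4. \tag{S5}$$
Condition on the Poisson processes. Let $U$ be the union of the components of $F$ of size at least $Bk$; we may assume $|U|>\varepsilon n/4$. Let $F_i$ be $F$ together with all unmarked pairs born in steps $s+1,\dots,i$. These graphs increase with $i$, and $F_i$ contains every unmarked edge of $G_i$.

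Suppose no component of $F_i$ contains $|U|-\varepsilon n/4$ or more vertices of $U$. Then at least $\varepsilon^2n^2/32$ pairs in $U$ join different components of $F_i$. Since $\tau n^2\le\varepsilon^2n^2/64$, at least half of them are unmarked, and those are non-edges of $G_i$. At a birth, all $\ell$ candidates are such pairs with probability at least $\pi$. When this happens, the number of components meeting $U$ falls by one.

That number starts at no more than $n/(Bk)$. The window has at least $b\Delta$ births, and $b\Delta\pi\ge3n/(Bk)$ for large $n$. By a Chernoff bound, some component of $F_t$ has at least $|U|-\varepsilon n/4$ vertices. Step 1 gives $F_t\subseteq G_t$, which proves (S5).

**Step 3: finding sets with small boundary.** Put $M=N_{\ge k}(F)-N_{\ge Bk}(F)$. If $N_{\ge k}(G_t)>L_1(G_t)+\varepsilon n$, then (S4) and (S5) give $M>\varepsilon n/2$.

A component of $F$ counted by $M$ belongs to some $\mathcal P_d(G_s)$, and all $d$ of its boundary edges are marked. Hence
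$$E[M\mid\mathcal F_s]\le\sum_{d\ge0}Bk\,|\mathcal P_d(G_s)|\,\tau^d\le Bn\sum_{d\ge0}Y_d(G_s)(\varphi/2)^d.$$
The variable $M$ depends on at most $An$ independent marks, each of which changes it by at most $4Bk$. McDiarmid's inequality gives $M\le E[M\mid\mathcal F_s]+\varepsilon n/8$. Thus $M>\varepsilon n/2$ implies
$$\sum_{d\ge0}Y_d(G_s)(\varphi/2)^d>3x. \tag{S6}$$

**Step 4: detaching them.** If $\varphi=\varphi_0$, the terms with $d\ge1$ in (S6) sum to at most $H\varphi_0=x$, so $Y_0(G_s)\ge x$. If $\varphi>\varphi_0$, the window has at least $\varphi_0\Delta$ deaths. The terms with $d>D$ then sum to at most $H2^{-D}\le x$, so $Y_d(G_s)\ge x$ for some $d\le D$.

Condition (S6) depends only on $G_s$ and the schedule, and in either case it implies a hypothesis of Lemma S2. That lemma gives $Y_0(G_t)\ge\eta$, proving (S3).

**Step 5: counting vertices.** Apply (S3) at the scales $k=k_0B^j$ for $0\le j\le\lceil1/\eta\rceil$, and let $K$ be the largest of them. If $N_{\ge K}(G_t)>L_1(G_t)+\varepsilon n$, the same inequality holds at each of these scales. Outside an event of probability $e^{-\Omega(n)}$, each of the disjoint size ranges $[k,Bk)$ then accounts for at least $\eta n$ vertices of $G_t$. The total exceeds $n$, which is impossible. A union bound over the at most $n^2$ values of $t$ completes the proof. ∎

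### S3 Paths in the Minimum Spanning Tree

For a graph, let $\Gamma$ be the vertex set of its largest component and $Z$ the set of edges lying on cycles. Let $Q$ be the vertex set of the largest component formed by $Z$. The *cycle rank* is the number of edges outside a spanning forest.

For fixed $u>1$, let $\theta=\theta(u)>0$ solve $1-\theta=e^{-u\theta}$. Put $\mu=u(1-\theta)$ and $y(u)=u\theta^2/2-\theta(1-\mu)$. The following hold whp in $G(n,u/n)$.

**(F1)** $|\Gamma|=(\theta+o(1))n$. All other component sizes and all degrees are $O(\log n)$.

**(F2)** $|Q|=(\theta(1-\mu)+o(1))n$ and $|Z|=(u\theta^2/2+o(1))n$. The cycle rank is $(y(u)+o(1))n$.

**(F3)** Removing $Q$ from $\Gamma$ leaves components of size $n^{o(1)}$. For fixed $h$, all but at most $(\mu^h+o(1))n$ vertices of $\Gamma$ are joined to $Q$ by a path of at most $h$ bridges.

**(F4)** If instead $u<1$, all components have size $O(\log n)$. For fixed $h$, at most $(u^h+o(1))n$ vertices start a path with $h$ edges.

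Facts (F1) and (F4) are classical (Janson et al., 2000). Facts (F2) and (F3) follow from two descriptions of the giant. Its 2-core is 2-connected apart from a few small pieces (Pittel, 1990). It is contiguous to a model in which independent Poisson$(\mu)$ Galton–Watson trees are attached to the 2-core (Ding et al., 2014, Theorem 1).

For $u=1+\sigma$ with $\sigma$ small,
$$\theta=2\sigma+O(\sigma^2),\qquad\mu=1-\sigma+O(\sigma^2),\qquad y=\tfrac23\sigma^3+O(\sigma^4).$$

Fix a small $\sigma_0>0$ and an integer $J\ge1$. Put $\sigma_j=(3/4)^j\sigma_0$ and $\lambda_j=1+\sigma_j$. Give all pairs independent weights, uniform on $[0,n]$. Let $X_j$ be the graph of pairs with weight at most $\lambda_j$, and let $\Gamma_j,Z_j,Q_j$ be its associated sets.

If $\sigma_0$ is below an absolute constant, then $y(\lambda_j)-y(\lambda_{j+1})\ge\sigma_j^3/3$. Also, whp for all $j\le J+2$,
$$|\Gamma_j|\ge\sigma_jn,\qquad|Q_j|\ge\sigma_j^2n,\qquad\sigma_j^2n\le|Z_j|\le3\sigma_j^2n,\qquad\operatorname{rank}(X_j)\le\sigma_j^3n. \tag{S7}$$
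By (F1) and (F3), whp both $\Gamma_j$ and $Q_j$ decrease with $j$.

Let $\mathcal T$ be the minimum spanning forest of $X_0$. Its restriction to $\Gamma_j$ is a spanning tree of $\Gamma_j$ contained in $X_j$. A path in $X_j$ between two vertices of $Q_j$ cannot cross a bridge. So the $\mathcal T$-path between two vertices of $Q_j$ stays in $Q_j$ and uses only edges of $Z_j$.

**Lemma S3.** *There is an absolute constant $C$ such that, if $\sigma_0$ is below an absolute constant, then for every fixed $J$ the following hold whp.*

*(i) At least half of the vertices $v\in Q_0$ satisfy $\operatorname{dist}_{\mathcal T}(v,Q_j)\le C\sigma_j^{-3/2}$ for all $j\le J+1$.*

*(ii) The map sending $v\in\Gamma_0$ to its nearest vertex of $Q_{J+1}$ in $\mathcal T$ is at most $n^{o(1)}$-to-one.*

*Proof.* For $v\in\Gamma_0$, let $v_j$ be its nearest vertex of $\Gamma_j$ in $\mathcal T$. The path from $v_j$ to $v_{j+1}$ lies in $X_j$ and avoids $\Gamma_{j+1}$ except at its last vertex.

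Given $\Gamma_{j+1}$, the graph $X_j-\Gamma_{j+1}$ is an ER graph conditioned on an event of probability $1-o(1)$. That event says that $X_{j+1}$ has no larger component outside $\Gamma_{j+1}$. The mean degree is
$$\lambda_j\big(1-\theta(\lambda_{j+1})\big)+o(1)=1-\sigma_j/2+O(\sigma_j^2)+o(1)\le1-\sigma_j/4.$$
By (F1) and (F4), the map $v_j\mapsto v_{j+1}$ is $O(\log^2n)$-to-one. Hence each map $v\mapsto v_j$ is $n^{o(1)}$-to-one. Together with (F3) and the degree bound, this proves (ii).

Put $h_j=\lceil\sigma_j^{-3/2}\rceil$. Call $u\in\Gamma_j$ *bad at level $j$* if its $\mathcal T$-distance to $\Gamma_{j+1}$ or to $Q_j$ exceeds $h_j$. By (F3) and (F4), whp the number of such vertices is at most
$$\big(2(1-\sigma_j/4)^{h_j}+o(1)\big)n\le\sigma_j^4n.$$

Condition on $X_j$ and its weights, which determine the bad vertices. For $u\in\Gamma_j$, let $a_u$ count the vertices $v\notin\Gamma_j$ with $v_j=u$. The pairs with exactly one endpoint in $\Gamma_j$ have independent, identically distributed weights. The part of $\mathcal T$ not inside $\Gamma_j$ is the minimum spanning forest obtained after contracting $\Gamma_j$. Permuting the endpoints in $\Gamma_j$ therefore shows that $(a_u)$ is exchangeable.

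Given also the multiset of values $a_u$, their sum over bad $u$ is a sum of samples drawn without replacement. Its mean is at most $n\cdot\sigma_j^4n/|\Gamma_j|\le\sigma_j^3n$. Its variance is at most $\sum_u a_u^2\le n^{1+o(1)}$. So whp at most $3\sigma_j^3n$ vertices $v$ have $v_j$ bad at level $j$.

Summing over $j\le J+1$ excludes at most $6\sigma_0^3n\le|Q_0|/2$ vertices. Every remaining vertex satisfies $\operatorname{dist}_{\mathcal T}(v,Q_j)\le\sum_{i\le j}h_i\le C\sigma_j^{-3/2}$. ∎

### S4 Proof of Theorem 4.1

Choose $\sigma_0<\lambda-1$ sufficiently small in terms of $\rho$, and put $\delta=\sigma_0^2/4$. We first treat schedules consisting only of deaths.

**Proposition S4.** *For every $\eta\in(0,\rho/2)$ there are a constant $K$ and a two-choice deletion rule such that, with probability at least $1-\eta-o(1)$, both of the following hold: $L_1\ge\delta n$ when $\lceil\rho n\rceil$ edges remain, and $N_{\ge K}\le\eta n$ after $\lceil\eta n\rceil$ further steps.*

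*Proof.* The rule has four phases. It uses a constant $J$ that will be chosen last.

- **Phase 0.** Delete the first candidate for a $\mathrm{Bin}(m_0,1-\lambda_0/\lambda)$ number of steps. The resulting graph has the law of $X_0$, and we identify it with $X_0$.
- **Phase 1.** If some candidate lies on a cycle, delete the first such candidate. Otherwise delete the older bridge. Stop when the cycle rank is at most $y(\lambda_J)n$.
- **Phase 2.** If both candidates lie on cycles, delete the first. If exactly one is a bridge, delete it. If both are bridges, delete the older. Stop when $\lceil\rho n\rceil$ edges remain.
- **Phase 3.** Delete the first candidate.

The age of a bridge is the number of steps, counted from the start of Phase 1, for which it has been a bridge. Ties are broken arbitrarily. If only $\lceil\rho n\rceil$ edges remain during Phase 1, the rule passes to Phase 3. Whp Phases 1 and 2 together last at most $n$ steps, with between $\rho n$ and $n$ edges present.

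**Step 1: coupling with the weights.** In Phases 1 and 2, whenever the rule deletes a cycle edge, that edge is uniform among the current cycle edges. We may delete the *heaviest* cycle edge instead without changing the law of the graph process. Indeed, every current cycle edge was on a cycle at all earlier steps. The past reveals only that these edges are lighter than the cycle edges already deleted, so their weights remain exchangeable. In this version, the candidates are uniform even given all the weights.

Deleting a bridge does not affect any cycle. The cycle deletions are therefore those of the reverse-delete algorithm: they remove the edges of $X_0$ outside $\mathcal T$ in decreasing order of weight.

Say that the process is in *stage $j$* when the heaviest cycle edge has weight in $(\lambda_{j+1},\lambda_j]$. During stage $j$, the set of cycle edges contains $Z_{j+1}$ and is contained in $Z_j$. The stage ends when the cycle rank reaches that of $X_{j+1}$.

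**Step 2: the set $Q_{J+1}$ stays connected.** By (S7), each step of Phase 1 in stage $j$ deletes a cycle edge with probability at least $\sigma_{j+1}^2$. At most $\sigma_j^3n$ such deletions are needed to end the stage. So whp Phase 1 spends at most $4\sigma_jn$ steps in stage $j$, and at most $16\sigma_0n<(1/2-\rho)n$ steps in total. It therefore ends with more than $\lceil\rho n\rceil$ edges present, in stage $J-1$ or $J$.

A step of Phase 2 deletes a cycle edge with probability at most $(3\sigma_{J-1}^2/\rho)^2$. Whp there are at most $10\sigma_{J-1}^4n/\rho^2<\sigma_J^3n/4$ such deletions. Ending stage $J$ would require at least $(\sigma_J^3/3-o(1))n$ of them. Thus whp all of $Z_{J+1}$ survives Phase 2, and $Q_{J+1}$ remains connected.

**Step 3: many vertices stay attached to it.** Condition on weights for which (S7) and Lemma S3 hold. Call the vertices in Lemma S3(i) *good*. For good $v$, let $P_v$ be the $\mathcal T$-path from $v$ to $Q_{J+1}$.

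Both ends of $P_v$ lie in $Q_0$, so all its edges belong to $Z_0$. Once the path reaches $Q_{j+1}$, it uses only edges of $Z_{j+1}$. For $0\le j\le J$, it therefore has at most $C\sigma_{j+1}^{-3/2}$ edges in $Z_j\setminus Z_{j+1}$.

Consider one such edge $e$. Because $e\in\mathcal T$, it can be deleted only as a bridge. It cannot become a bridge before stage $j$. The rule deletes it only if the other candidate is a cycle edge or a bridge no older than $e$. In either case, that candidate was on a cycle just before $e$ became a bridge, and so belongs to $Z_j$. At any step, the conditional probability of deleting $e$ is thus at most
$$\frac{2|Z_j|}{(\rho n)^2}\le\frac{6\sigma_j^2}{\rho^2n}.$$
The conditional probability that a step deletes an edge of $P_v$ outside $Z_{J+1}$ is consequently at most
$$\sum_{j=0}^{J}C\sigma_{j+1}^{-3/2}\,\frac{6\sigma_j^2}{\rho^2n}=O\Big(\frac{\sigma_0^{1/2}}{\rho^2n}\Big)\le\frac1{4n},$$
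where the implicit constant does not depend on $J$.

Count the good vertices whose paths have lost such an edge. Over at most $n$ steps, the conditional expected increments of this count sum to at most a quarter of the number of good vertices. Paths sharing an edge have the same endpoint in $Q_{J+1}$, so by Lemma S3(ii) each increment is at most $n^{o(1)}$. By Azuma's inequality, whp at most half of the good vertices are counted. Together with Step 2, this shows that whp
$$L_1\ge|Q_0|/4\ge\delta n$$
at the end of Phase 2.

**Step 4: collapse.** At the start of Phase 3, the graph whp consists of a forest $F\subseteq X_0$ and at most $\sigma_J^3n$ other edges. Root each tree of $F$. The next $\lceil\eta n\rceil$ steps remove a uniformly random set of edges of that size. Let $F'$ be what remains of $F$.

Choose $R$ with $(1-\eta)^R\le\eta^2/6$. Call a vertex *deep* if it has depth at least $R$ in $F$ and the first $R$ edges toward its root survive. Each vertex is deep with probability at most $(1-\eta)^R$. By Markov's inequality, with probability at least $1-\eta/2$ there are at most $\eta n/3$ deep vertices.

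Every other vertex lies within distance $R$ of the top vertex of its component in $F'$. At most $n/K$ components have size at least $K$. Let $b_R(u)$ be the size of the ball of radius $R$ around $u$ in $X_0$. By the Cauchy–Schwarz inequality, those components contain at most
$$\Big(\frac nK\sum_u b_R(u)^2\Big)^{1/2}$$
vertices that are not deep.

Comparison with a branching process gives $E\sum_u b_R(u)^2\le C_Rn$ for a constant $C_R$. By Markov's inequality we can choose $K$, independently of $J$, so that the displayed quantity is at most $\eta n/3$ with probability at least $1-\eta/2$.

Finally, choose $J$ with $2K\sigma_J^3\le\eta/3$. By (1), the edges outside $F$ increase $N_{\ge K}$ by at most $\eta n/3$. Adding the three contributions gives $N_{\ge K}\le\eta n$. ∎

*Completion of the proof of Theorem 4.1.* Suppose the schedule has at most $r_n=o(n)$ births. At a birth, add the first candidate and call it *new*. At a death, delete a new candidate if there is one. Otherwise both candidates are uniform among the remaining original edges, and we apply the rule of Proposition S4 to the graph of those edges.

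The original edges then follow the deletion-only process, delayed by at most $2r_n$ steps. New edges cannot decrease $L_1$, and they increase $N_{\ge K}$ by at most $2Kr_n=o(n)$.

For each fixed $\eta$, with probability at least $1-\eta-o(1)$, we thus have $L_1\ge\delta n$ at a step $(\lambda/2-\rho)n+o(n)$, and $L_1\le2\eta n$ at most $\eta n+o(n)$ steps later. Since $\delta$ does not depend on $\eta$, letting $\eta=\eta_n\to0$ sufficiently slowly proves the theorem. ∎
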